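\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ob}{\bar\omega}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{On the Optimal Scalability of Relaxed One-Level Schwarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-level Schwarz methods are not scalable on domains with many layers of subdomains, because the contraction needs time to travel inwards. We show that, up to logarithms, this delay is the only obstruction once the order of the subdomain solves and their scalar relaxation parameters may be chosen. We consider symmetric, uniformly elliptic scalar Dirichlet problems at the continuous level, in any dimension, with $N$ overlapping subdomains of comparable size and a locally non-degenerate overlap and boundary. Let $L=1+\lambda_1^{-1/2}$, where $\lambda_1$ is the first Dirichlet eigenvalue. If the parameters may exceed $2$ by any fixed amount, the least time in which $p$ processors can halve the error in the energy norm is $L+N/p$, up to powers of $\log N$. The schedule is precomputed and independent of the data, and it uses neither coarse solves nor Krylov acceleration. The threshold $2$ is sharp. If the parameters stay below $2$ by a fixed amount, the least time is $L^2+M/p$, again up to logarithms, where $M$ is $N$ plus the torsional rigidity of the domain.
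\end{abstract}

\section{Introduction and main results}

Two things are asked of a domain decomposition method when the number $N$ of fixed-sized subdomains grows. The time on $N$ processors should stay bounded (weak scalability), and the total number of subdomain solves should be proportional to $N$ (linear scaling). One-level Schwarz methods have both properties on chain-like domains, as observed in computational chemistry \cite{CMS} and explained in \cite{CG}. Both are lost on globular domains. Ciaramella, Hassan and Stamm asked how this loss can be quantified. They showed, first in one dimension \cite{CHS1} and then for unions of balls \cite{CHS2}, that the contraction of the parallel Schwarz method moves inwards by one layer of subdomains per iteration. A domain with $L$ layers therefore needs a time of order at least $L$. The argument does not say that every subdomain must be busy during this time. This leads to the following question: is the propagation through the layers the only obstruction, so that $p$ processors could finish in time $L+N/p$ without a coarse space?

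The classical bounds are far from this. Plain sweeps need $O(L^2)$ iterations \cite{TW}; see \cite{RS} for molecular domains and \cite{GO} for greedy and random orderings. Conjugate gradient acceleration reduces this to $O(L)$ iterations. For model problems, successive over-relaxation \cite{Young} achieves the same order, and schedules with large parameters accelerate the Jacobi method \cite{YM}. All these accelerated methods visit every subdomain in every iteration, and so need a time of order at least $LN/p$. For unrelaxed point averaging on $\mathbb{Z}^d$ it is known that every ordering needs of order $L^{d+2}$ steps to move mass over a distance $L$ \cite{FPR}.

In this article we answer the question positively, up to logarithms, and we determine which relaxation parameters this requires. The idea is that a long product of relaxed subdomain solves can imitate a multilevel method. The difficulty is that each solve acts on an infinite-dimensional space, while only one scalar is at our disposal. The main elements of the proof are
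\begin{itemize}
\item the construction of rank-one operators from subdomain solves, based on the fact that harmonic functions are almost constant on small sets,
\item a network of exact plane rotations, which can move the resulting vectors across the domain,
\item and a multiscale decomposition adapted to the connectivity of the domain.
\end{itemize}

We now describe the setting. Let $d\ge1$, let $\Omega\subset\mathbb{R}^d$ be bounded and open, and let $V=H^1_0(\Omega)$, with functions extended by zero. Given $f\in V'$, we seek $u\in V$ such that
\[
\ip uv:=\int_\Omega A\nabla u\cdot\nabla v=f(v)\qquad\forall\,v\in V,
\]
where $A$ is measurable and symmetric with eigenvalues in $[1/K,K]$. We write $\|\cdot\|$ for the energy norm and its operator norm, $\|\cdot\|_0$ for the $L^2$ norm, and $\|v\|_1^2=\|v\|^2+\|v\|_0^2$. Orthogonality, adjoints and the word ``harmonic'' refer to $\ip\cdot\cdot$. Distances are taken in the maximum norm, and $Q(z,R)$ is the open cube with centre $z$ and side $2R$. The subdomains $\Omega_1,\dots,\Omega_N\subset\Omega$ are open, and $P_j$ is the orthogonal projection onto $V_j=H^1_0(\Omega_j)$. We make three assumptions, all at the scale of one subdomain.
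\begin{itemize}
\item[(A1)] Each $\Omega_j$ has diameter at most $1$ and volume at least $1/K$. Each unit cube meets at most $K$ subdomains.
\item[(A2)] Each $v\in V$ is a sum of functions $v_j\in V_j$ with $\sum_j\|v_j\|^2\le K\|v\|_1^2$.
\item[(A3)] For $z\notin\Omega$ and $v\in V$ it holds that $\int_{Q(z,1)}v^2\le K\int_{Q(z,1)}|\nabla v|^2$.
\end{itemize}
Assumption (A2) holds if there is a subordinate partition of unity with bounded gradients. Assumption (A3) holds if the complement of $\Omega$ fills a fixed fraction of each of these cubes. The global shape and topology of $\Omega$ are arbitrary.

A \emph{relaxation} with parameter $\omega$ solves the Dirichlet problem on one subdomain $\Omega_j$, with the current iterate as boundary data, and adds $\omega$ times the correction. It multiplies the error by $I-\omega P_j$. A \emph{round} is a set of relaxations on pairwise disjoint subdomains, and a \emph{schedule} is a finite sequence of rounds. Its \emph{work} is the number of relaxations and its \emph{depth} is the number of rounds. We denote by $T(p,\ob)$ the least depth of a schedule that has at most $p$ relaxations per round, has all parameters in $[0,\ob]$, and has an error operator of norm at most $1/2$. Repeating it gives any prescribed tolerance. By splitting rounds, a schedule with work $n$ and depth $t$ can be run on $p$ processors in at most $t+n/p$ rounds.

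Let $\lambda_1=\min_{v\ne0}\|v\|^2/\|v\|_0^2$, let $w\in V$ be the torsion function, defined by $\ip wv=\int v$ for all $v\in V$, and put
\[
L=1+\lambda_1^{-1/2},\qquad M=N+\int_\Omega w .
\]
The quantity $L$ plays the role of the number of layers. It is always at least a multiple of the inradius of $\Omega$, and for convex domains, for instance, it is comparable to one plus the inradius. Constants $c,C>0$ depend only on $d$ and $K$, and in part (c) below also on $\ob$. We write $a\lesssim b$ if $a\le Cb\log^C(2N)$. The following theorem collects our results.

\begin{theorem}\label{thm}
Assume {\rm(A1)--(A3)} and let $p\ge1$ be an integer.
\begin{itemize}
\item[\rm(a)] For every $\ob$ it holds that $T(p,\ob)\ge c\,(L+N/p)$. Moreover,
\[
T(p,2)\ge c\sqrt{M/p},\qquad T(p,\ob)\ge c\,(2-\ob)\,(L^2+M/p)\quad\text{if }\ob<2 .
\]
\item[\rm(b)] $T(p,1)\lesssim L^2+M/p$.
\item[\rm(c)] If $\ob>2$, then $T(p,\ob)\lesssim L+N/p$. More precisely, a single schedule with work $\lesssim N$ and depth $\lesssim L$ halves every error. Its intermediate errors exceed the initial one by a factor of at most $(2N)^C$.
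\end{itemize}
\end{theorem}

Theorem~\ref{thm} determines $T(p,\ob)$ up to logarithms for every $p$ and every fixed $\ob\ge1$ other than $2$. We do not claim that the lower bound at $\ob=2$ is attained. It does show that the threshold in (c) is sharp. Indeed, let $\Omega$ be a cube, so that $L$ and $M$ are of order $N^{1/d}$ and $NL^2$, and take $p$ of order $N/L$. Up to logarithms, the optimal time is then
\[
L^3\quad\text{for }1\le\ob<2,\qquad\text{at least }L^{3/2}\quad\text{for }\ob=2,\qquad L\quad\text{for }\ob>2 .
\]
The case $d=1$ is the chain of \cite{CHS1}, where these are numbers of subdomain solves and $L$ is of order $N$. Steps that increase the energy are thus necessary, and sufficient, for work and depth to be nearly optimal together.

Part (c) is a complexity result and not a practical algorithm. The schedule does not depend on $f$ or on the initial guess, but it depends on $A$ and on the geometry. The cost of finding it is not counted, and the constants are large.

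We prove (a), (b) and (c) in Sections \ref{sec:a}, \ref{sec:b} and \ref{sec:c}. The lemmas of Section \ref{sec:b} are also used in Section \ref{sec:c}.

\section{Proof of Theorem 1 (a)}\label{sec:a}

We begin with an energy version of the propagation argument of \cite{CHS1,CHS2}.

\begin{lemma}\label{lem:prop}
If a schedule of depth $T$, with arbitrary parameters, has an error operator with $\|E\|\le1/2$, then $T\ge cL$.
\end{lemma}
\begin{proof}
Let $k\in\mathbb{N}$, $R=2kT$, $v\in V$ and $z\in\mathbb{R}^d$. Take a cut-off $\chi$ that equals $1$ on $Q(z,R)$, vanishes outside $Q(z,2R)$ and has $|\nabla\chi|\le C/R$. Let $y$ be the projection of $\chi v$ onto $H^1_0(\Omega\cap Q(z,R))$. Then $\|y\|\le C\|\nabla v\|_{L^2(Q(z,R))}$, and $u=\chi v-y$ is harmonic in $\Omega\cap Q(z,R)$.

A relaxation has no effect on a function that is harmonic in its subdomain. By induction on the rounds, $E^ku=u$ in $Q(z,R/2)$ and $E^ku=0$ outside $Q(z,3R)$. Friedrichs' inequality gives
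\[
\|v\|_{L^2(Q(z,R/2))}\le CR\bigl(\|y\|+2^{-k}\|\chi v\|\bigr)
\le CR\|\nabla v\|_{L^2(Q(z,2R))}+C2^{-k}\|v\|_{L^2(Q(z,2R))}.
\]
We sum the squares over $z\in R\mathbb{Z}^d$ and obtain $\|v\|_0\le CR\|v\|+C2^{-k}\|v\|_0$. For a large constant $k$ this yields $\lambda_1^{-1/2}\le CT$. Since $T\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} {\rm(a)}]
Consider a schedule as in the definition of $T(p,\ob)$, with depth $T$ and error operator $E$. By (A1), $|\Omega|\ge N/K^2$. If fewer than $N/K^2$ subdomains are used, they miss a subset of $\Omega$ of positive measure. Some $e\neq0$ is then orthogonal to all their spaces, and $Ee=e$. Hence $T\ge cN/p$, and Lemma \ref{lem:prop} completes the first bound.

The other two bounds follow the pattern of the lower bound for quantum search \cite{BBBV}. Let $\ob\le2$ and start from an error $e_0=u$. Let $e_n$ be the error after round $n$, let $J_n$ be the index set of that round, and put
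\[
\delta_n^2=\|e_n-e_{n-1}\|^2=\sum_{j\in J_n}\omega_j^2\|P_je_{n-1}\|^2,
\qquad \alpha^2=\max_n\sum_{j\in J_n}\|P_ju\|^2 .
\]
Then $\|u\|^2/2\le\ip{u-Eu}u\le\alpha\sum_n\delta_n$, and
\[
\|e_{n-1}\|^2-\|e_n\|^2=\sum_{j\in J_n}\omega_j(2-\omega_j)\|P_je_{n-1}\|^2\ge\tfrac12(2-\ob)\,\delta_n^2 .
\]
Therefore $\delta_n\le2\|u\|$ and $(2-\ob)\sum_n\delta_n^2\le2\|u\|^2$. It follows that
\[
T\ge\frac{\|u\|}{4\alpha},\qquad T\ge(2-\ob)\frac{\|u\|^2}{8\alpha^2}.
\]
For $u=w$ we have $\|u\|^2=M-N$ and $\|P_ju\|\le C$, so that $\alpha^2\le Cp$. For a first eigenfunction we have $\|P_ju\|\le C\lambda_1\|u\|_{L^2(\Omega_j)}$, so that $\alpha^2\le C\lambda_1\|u\|^2$. Together with $T\ge c(1+N/p)$, these two choices give the remaining bounds.
\end{proof}

\section{Proof of Theorem 1 (b)}\label{sec:b}

For an index set $J$ let $B_J=\sum_{j\in J}P_j$. We will use the estimates
\begin{equation}\label{eq:split}
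\Bigl\|\sum_jv_j\Bigr\|_1^2\le C\sum_j\|v_j\|^2\quad(v_j\in V_j),
\qquad |\ip uv|\le C\ip{B_Ju}u^{1/2}\|v\|_1 .
\end{equation}
The first follows from (A1). The second holds if $J$ contains all subdomains within distance $1$ of the support of $v$. To see this, multiply the splitting in (A2) by a cut-off.

By (A1) the subdomains have a bounded number of colours, each consisting of disjoint subdomains. Let $P^{(1)},\dots,P^{(m)}$ be the sums of the $P_j$, $j\in J$, of each colour. We put $g=(I-\frac12P^{(m)})\cdots(I-\frac12P^{(1)})$ and define the symmetric sweep $S_J=g^*g$. Then
\begin{equation}\label{eq:sweep}
cI\le S_J\le I,\qquad cB_J\le I-S_J\le CB_J .
\end{equation}
Indeed, if $e_k$ are the successive iterates under $g$, then $\ip{(I-S_J)e_0}{e_0}=\frac34\sum_k\|P^{(k)}e_{k-1}\|^2$, and $\|P^{(k)}e_{k-1}\|$ differs from $\|P^{(k)}e_0\|$ by at most $\sum_{l<k}\|P^{(l)}e_{l-1}\|$.

The next lemma is a simple form of the theory of subspace corrections \cite{Xu}.

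\begin{lemma}\label{lem:xu}
Let $E_1,\dots,E_n$ be self-adjoint with $0\le E_\nu\le I$ and $n\lesssim1$. Suppose that each $e\in V$ is a sum of functions $v_\nu$ with
\[
\|v_\nu\|\lesssim\|e\|,\qquad
|\ip{E_\nu u}{v_\nu}|\lesssim\bigl(\|u\|^2-\|E_\nu u\|^2\bigr)^{1/2}\|e\|\quad\forall\,u\in V .
\]
Then $\|(E_n\cdots E_1)^k\|\le1/4$ for some $k\lesssim1$.
\end{lemma}
\begin{proof}
Put $e_0=e$, $e_\nu=E_\nu e_{\nu-1}$ and $\Delta=\|e\|^2-\|e_n\|^2$. Since $(1-x)^2\le1-x^2$ on $[0,1]$, we have $\|e_\nu-e_{\nu-1}\|^2\le\|e_{\nu-1}\|^2-\|e_\nu\|^2\le\Delta$. Hence
\[
\|e\|^2=\sum_\nu\bigl(\ip{e-e_\nu}{v_\nu}+\ip{e_\nu}{v_\nu}\bigr)\lesssim\sqrt\Delta\,\|e\| .
\]
Thus $\|e\|^2\lesssim\Delta$, which is the claim.
\end{proof}

We now construct the decomposition. Fix constants $s,R_0\ge1$ and a number $\mu=C\log(2N)$ with $\mu\ge2s+R_0$. Any choice will do in this section. We define
\[
\Omega^\circ=\{x\in\Omega:\dist(x,\partial\Omega)>12\mu\},\qquad
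\cZ=\{z\in s\mathbb{Z}^d:Q(z,R_0)\subset\Omega\},
\]
and regard $\cZ$ as a nearest-neighbour graph. It has at most $CN$ vertices. A \emph{cluster} is a connected subset of $\cZ$. An open set $U\subset\Omega^\circ$ lies \emph{inside} a cluster $\cC$ if every point of $s\mathbb{Z}^d$ at distance less than $11\mu$ from $U$ belongs to $\cC$. Sets inside disjoint clusters are more than $20\mu$ apart.

The following lemma combines the sparse covers of Awerbuch and Peleg \cite{AP} with local eigenfunctions, as used in spectral coarse spaces \cite{GenEO}.

\begin{lemma}\label{lem:frame}
There are $\lesssim1$ collections $\cF_\nu$, $\nu\ge1$, of pairwise disjoint clusters, and integers $1\le t_\nu\lesssim L$, with the following properties.
\begin{itemize}
\item[\rm(i)] Each $\cC\in\cF_\nu$ has a spanning tree of depth $\lesssim t_\nu$. It comes with a non-empty open set $U_{\nu,\cC}$ inside $\cC$ and a function $\varphi_{\nu,\cC}\in H^1_0(U_{\nu,\cC})$ with $\|\varphi_{\nu,\cC}\|\lesssim1$.
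\item[\rm(ii)] $\#\cF_\nu\lesssim Mt_\nu^{-d-2}$.
\item[\rm(iii)] Each $v\in V$ can be written as $v=v_0+\sum_\nu\sum_{\cC\in\cF_\nu}c_{\nu,\cC}\,\varphi_{\nu,\cC}$ with $\|v_0\|_1^2+\sum c_{\nu,\cC}^2\lesssim\|v\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q=\lceil\log_2(2N)\rceil$, let $t_{\max}$ be the power of two in $[q^2L,2q^2L)$, and let $t$ run through $1,2,4,\dots,t_{\max}$. The Faber--Krahn inequality gives $L\le CN$, so there are at most $Cq$ scales. We proceed in three steps.

\emph{1. Clusters.} Fix $t$ and consider the graph balls of radius $t+22d\mu$, one for each vertex. We build a family of disjoint clusters as follows. At first, all balls that are not yet contained in a cluster are free. Let $\mathcal Y$ consist of one free ball. As long as more than $2\#\mathcal Y$ free balls meet $\bigcup\mathcal Y$, replace $\mathcal Y$ by the set of these balls. This stops after at most $Cq$ steps. Declare $\bigcup\mathcal Y$ a cluster, let the balls that meet it cease to be free, and repeat until no ball is free. The family covers at least half of the balls that were free at first. Hence $Cq$ families suffice to place every ball in a cluster. Each cluster has a spanning tree of depth $\lesssim t$.

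\emph{2. Functions.} Using the graph distance, put
\[
g_\cC(z)=\min\bigl\{1,\ t^{-1}\bigl(\dist_\cZ(z,\cZ\setminus\cC)-22d\mu\bigr)_+\bigr\},
\]
and extend $g_\cC$ to $\Omega^\circ$ by multilinear interpolation. For $x\in\Omega^\circ$, the lattice points in $Q(x,11\mu)$ belong to $\cZ$ and have graph distances at most $22d\mu$. Therefore $U_\cC=\{g_\cC>0\}$ lies inside $\cC$, and its diameter is $\lesssim t$. At each vertex some $g_\cC$ equals $1$. The functions $\chi_\cC=g_\cC/(\sum_{\cC'}g_{\cC'}^2)^{1/2}$ thus satisfy
\begin{equation}\label{eq:pou}
\sum_\cC\chi_\cC^2=1,\qquad\sum_\cC|\nabla\chi_\cC|^2\le Cq/t^2\qquad\text{in }\Omega^\circ .
\end{equation}
Take orthonormal Dirichlet eigenfunctions $f$ of $U_\cC$ for all eigenvalues up to $(2q^2/t)^2$. By comparison with a cube containing $U_\cC$ there are $\lesssim1$ of them, and $t/(2q^2)\le\|f\|_0\lesssim t$. The functions $\varphi=\chi_\cC f$ have $\|\varphi\|\lesssim1$. We form one collection $\cF_\nu$ for each scale, family and eigenvalue index, omitting clusters that have no such eigenfunction. This gives (i).

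Nash's inequality yields $t^{d+2}\lesssim\|f\|_0^{d+2}\le C\|f\|_{L^1}^2=C\ip w{|f|}^2$. The functions $|f|$ in one collection are orthonormal, so Bessel's inequality gives (ii).

\emph{3. Decomposition.} By (A3) and Poincar\'e's inequality, $\int_Qv^2\lesssim\int_Q|\nabla v|^2$ for the cubes $Q=Q(z,15\mu)$ with $z\notin\Omega$. Such cubes cover the $14\mu$-neighbourhood of $\partial\Omega$ with bounded overlap. A cut-off therefore splits $v$ into a function of $\|\cdot\|_1$-norm $\lesssim\|v\|$ and a function $u_{t_{\max}}\in H^1_0(\Omega^\circ)$ with $\|u_{t_{\max}}\|\lesssim\|v\|$.

Given $u_t$, let $m_t=\max\{\|u_t\|,\,q^2\|u_t\|_0/t\}$. By the choice of $t_{\max}$ we have $m_{t_{\max}}=\|u_{t_{\max}}\|$. By \eqref{eq:pou},
\[
\Bigl(\sum_\cC\|\chi_\cC u_t\|^2\Bigr)^{1/2}\le(1+C/q)\,m_t .
\]
Split $\chi_\cC u_t$ orthogonally into a combination of the chosen eigenfunctions and a remainder $r_\cC$, so that $\|r_\cC\|_0\le t\|r_\cC\|/(2q^2)$. Put $u_{t/2}=\sum_\cC\chi_\cC r_\cC$. Then $u_t-u_{t/2}$ is a combination of the functions $\varphi$ of scale $t$, and the squares of its coefficients sum to at most $Cm_t^2$. The pointwise Cauchy--Schwarz inequality and \eqref{eq:pou} give
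\[
\|u_{t/2}\|_0^2\le\sum_\cC\|r_\cC\|_0^2,\qquad
\|u_{t/2}\|\le(1+C/q)\Bigl(\sum_\cC\|r_\cC\|^2\Bigr)^{1/2}.
\]
Hence $m_{t/2}\le(1+C/q)^2m_t$, and $m_t\le Cm_{t_{\max}}$ at all scales. The last remainder satisfies $\|u_{1/2}\|_1\lesssim\|v\|$, and we include it in $v_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} {\rm(b)}]
Decompose $e$ as in Lemma \ref{lem:frame}, and let $v_\nu$ be the part belonging to $\cF_\nu$. Let $J_\nu$ be the set of subdomains within distance $1$ of the sets $U_{\nu,\cC}$. For $\nu=0$ take all subdomains and $t_0=1$. In every case
\[
\|v_\nu\|\lesssim\|e\|,\qquad\|v_\nu\|_1\lesssim t_\nu\|e\|,\qquad\#J_\nu\lesssim M/t_\nu^2 .
\]
The operator $E_\nu=(S_{J_\nu})^{t_\nu^2}$ thus has work $\lesssim M$ and depth $\lesssim L^2$. Since $2nx^{2n}(1-x)\le1-x^{2n}$ on $[0,1]$, the bounds \eqref{eq:sweep} give
\[
\ip{B_{J_\nu}E_\nu u}{E_\nu u}\le Ct_\nu^{-2}\bigl(\|u\|^2-\|E_\nu u\|^2\bigr).
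\]
By \eqref{eq:split}, Lemma \ref{lem:xu} applies.
\end{proof}

\section{Proof of Theorem 1 (c)}\label{sec:c}

In view of (b) we may assume that $N$ is large. Our aim is to replace the $t_\nu^2$ sweeps on each cluster by one orthogonal projection that costs $\lesssim\#\cC$ relaxations.

We write $x\otimes y$ for the operator $u\mapsto\ip yux$, and call a number \emph{moderate} if its modulus is at most $N^C$. For $\sigma\ne0$ let
\[
R_j(\sigma)=I+(\sigma-1)P_j .
\]
A \emph{word} is a product of such letters, arranged in rounds. Inverses and adjoints of words are words. If $\sigma$ is moderate, then $R_j(\sigma)$ is a product of $O(\log N)$ relaxations with parameter $\ob$ and one with a parameter in $[0,2]$. This is the only use of $\ob>2$.

\begin{definition}
An operator $G$ is \emph{realizable} with work $n$ and depth $t$ if, for every fixed $k$, there is a word $g$ with $\lesssim n$ letters and $\lesssim t$ rounds such that $\|g-G\|\le N^{-k}$, and such that all partial products of $g$ and their inverses have moderate norms. The constants may depend on $k$. It is realizable \emph{near} $z$ if $n=t=1$ and the subdomains used lie within a bounded distance of $z$ that does not depend on $k$.
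\end{definition}

Inverses and adjoints of realizable operators are realizable. So is a product of moderately many of them, with the sum of the costs, if its partial products and their inverses have moderate norms. This follows by telescoping, after realizing the factors with a larger $k$.

We call a plane in $V$ \emph{available} if its rotations and its moderate shears, extended by the identity on its orthogonal complement, are realizable near some point. For orthonormal $x,\rho$ it is enough to realize $I+\beta\,x\otimes\rho$ for all moderate $\beta$. Indeed, the adjoint is $I+\beta\,\rho\otimes x$, a rotation by $|\theta|\le\pi/2$ is a product of three such shears with $|\beta|\le1$, and all other shears are conjugate to these by rotations.

\begin{definition}
A \emph{polynomial} in a cube $Q$ of bounded size is a polynomial in the $P_j$ with $\Omega_j\subset Q$, of bounded degree and with bounded coefficients. An operator is \emph{local} in $Q$ if, for every $\varepsilon>0$, it is within $\varepsilon$ of such a polynomial, where the bounds may depend on $\varepsilon$.
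\end{definition}

Sums, products, adjoints and bounded multiples of local operators are local. By the Weierstrass theorem, so is a fixed continuous function of a self-adjoint local operator. Substituting $P_j=(R_j(1+\eta)-I)/\eta$ with a small constant $\eta$, we can write each polynomial as
\begin{equation}\label{eq:words}
F=\sum_lb_l\,g_l,\qquad g_l\text{ words with }\|g_l-I\|\le1/3,
\end{equation}
where the number of terms, the coefficients and the lengths of the words are bounded.

The first lemma turns such sums into products. Computing with shears in this way is an idea familiar from \cite{BC}.

\begin{lemma}\label{lem:shear}
Let $P=P_i$, and suppose that all subdomains below lie within a bounded distance of $z$. Call $X=(I-P)XP$ \emph{admissible} if $I+\beta X$ is realizable near $z$ for all moderate $\beta$.
\begin{itemize}
\item[\rm(i)] If $g$ or $g^*$ is a word as in \eqref{eq:words}, then $X=(I-P)gPg^{-1}P$ is admissible.
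\item[\rm(ii)] If $X$ is admissible and $F$ is a polynomial whose subdomains are disjoint from $\Omega_i$, then $FX$ is admissible.
\end{itemize}
\end{lemma}
\begin{proof}
For (i) we take a large moderate $\sigma$ in
\[
R_i(1/\sigma)\,g\,R_i(1+\beta/\sigma)\,g^{-1}R_i(\sigma)
=I+\frac\beta\sigma R_i(1/\sigma)\,gPg^{-1}R_i(\sigma)=I+\beta X+O(|\beta|/\sigma).
\]
In (ii) the words $g_l$ in \eqref{eq:words} satisfy $Pg_l=g_lP=P$. Hence $Xg_l^{\pm1}=X$ and $Xg_lX=0$, so that $I+\beta FX=\prod_lg_l(I+\beta b_lX)g_l^{-1}$.
\end{proof}

Next we find local operators of rank one. This is where ellipticity and the scalar nature of the equation enter. For $r\ge2$ let $a_z(x)=\prod_{k=1}^d(1-|x_k-z_k|/r)_+$ be the hat function of width $r$ at $z$.

\begin{lemma}\label{lem:rank}
For every $\vartheta>0$ there are constants $r,R$ with the following property. For each $z$ with $Q(z,R)\subset\Omega$ there are a unit vector $x_z$, supported in $Q(z,R)$, and an operator $Y_z$ such that
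\begin{itemize}
\item[\rm(i)] $Y_z$ and $x_z\otimes x_z$ are local in $Q(z,R)$, and the ranges of $Y_z$ and of its approximating polynomials consist of functions supported in $Q(z,2r)$,
\item[\rm(ii)] $\|Y_zx_z-a_z\|_1\le\vartheta r^{d/2}$,
\item[\rm(iii)] $x_{z'}\otimes x_z$ is local in $Q(z,R+1)$ for any two such points with $|z-z'|\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
We choose $\kappa\ge8$ large, then $r$ large, and finally $\tau>0$ small. In this proof $c$ and $C$ do not depend on these numbers, and $o(1)$ refers to $\tau\to0$. Put $\ell=\kappa r$, $R=7\ell$ and $a=a_z$. Let $B_1$, $B_2$ and $B$ be the sums of the $P_j$ over the subdomains that meet $Q(z,2\ell)$, $Q(z,5\ell)$ and $Q(z,6\ell)$. The operators
\[
H_1=\tau(B_1+\tau)^{-1},\qquad H_2=\tau(B_2+\tau)^{-1},\qquad D=(B+\tau)^{-1/2}
\]
are local, and $\ip{B_kH_ku}{H_ku}\le\tau\|u\|^2$ for $k=1,2$.

\emph{1. Multiplication by $a$.} Let $y$ vanish outside $Q(z,5\ell+1)$ and put $\psi=D^2y$. With sums over the subdomains of $B$,
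\[
y=\sum_jP_j\psi+\tau\psi,\qquad\sum_j\|P_j\psi\|^2+\tau\|\psi\|^2=\ip\psi y=\|Dy\|^2 .
\]
The function $\tau\psi$ is supported in $Q(z,R)$, so $\|\tau\psi\|_1\le C\ell\sqrt\tau\,\|Dy\|$. For small $\tau$, the two estimates \eqref{eq:split} therefore give
\begin{equation}\label{eq:D}
c\|y\|_1\le\|Dy\|\le C\|y\|_1 .
\end{equation}
Let $\alpha_j$ be a value of $a$ on $\Omega_j$ and put $B_a=\sum_j\alpha_jP_j$. Then $B_aD^2y-ay=\sum_j(\alpha_j-a)P_j\psi-a\tau\psi$. Since $|\nabla a|\le C/r$, we obtain
\begin{equation}\label{eq:mult}
\|B_aD^2y-ay\|_1\le Cr^{-1}\|y\|_1 .
\end{equation}

\emph{2. Almost constant functions.} Let $\|u\|\le1$ and $y=H_1(I-H_2)u$. This function vanishes outside $Q(z,5\ell+1)$, and $\|y\|\le1$, $\|y\|_1\le C\ell$. Let $\tilde y$ be its harmonic replacement in $Q(z,\ell)$. Since $\ip{B_1y}y\le\tau$, \eqref{eq:split} gives $\|y-\tilde y\|_1=o(1)$.

We use the De Giorgi--Nash--Moser estimates \cite[Theorems 8.17 and 8.22]{GT}: for some $\alpha=\alpha(d,K)>0$, a harmonic function $\tilde y$ in $Q(z,\ell)$ satisfies
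\[
\sup_{Q(z,\ell/2)}|\tilde y|+(\ell/r)^{\alpha}\operatorname*{osc}_{Q(z,r)}\tilde y\le C\ell^{-d/2}\|\tilde y\|_{L^2(Q(z,\ell))}.
\]
In our case the right-hand side is at most $Cm$, where $m=\ell^{1-d/2}$. The linear functional $\Lambda(u)=\tilde y(z)$ thus has norm at most $Cm$.

For a lower bound, take a cut-off $\chi$ that equals $1$ on $Q(z,3\ell)$, vanishes outside $Q(z,4\ell)$ and has $\|\chi\|\le C/m$. Then $H_1\chi=\chi$, and $\|H_2\chi\|\le C\sqrt\tau\|\chi\|_1$ by \eqref{eq:split}. Hence $\Lambda(\chi)=1+o(1)$ and $\|\Lambda\|\ge cm$.

\emph{3. Rank one.} Write $\Lambda(u)=\|\Lambda\|\ip\xi u$ with a unit vector $\xi$, and define
\[
Y_z=\|\Lambda\|^{-1}B_aD^2H_1(I-H_2).
\]
This operator is local. The leading factor $B_a$, which we keep in the approximating polynomials, gives the claim on the ranges. By step 2, $\|a(y-\Lambda(u))\|_1\le C+C\kappa^{-\alpha}mr^{d/2}$. Together with \eqref{eq:mult} this yields
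\begin{equation}\label{eq:rank}
\|Y_zu-\ip\xi ua\|_1\le\varepsilon r^{d/2}\|u\|,\qquad\varepsilon=C\bigl(\kappa^{-\alpha}+\kappa^{d/2}/r\bigr),
\end{equation}
and $\varepsilon$ is as small as we wish. By \eqref{eq:D}, the local self-adjoint operator $\|Da\|^{-2}(DY_z)^*DY_z$ is within $C\varepsilon$ of $\xi\otimes\xi$. It thus has a simple eigenvalue near $1$, with a unit eigenvector $x_z$ such that $\|x_z-\xi\|\le C\varepsilon$, and the rest of its spectrum is near $0$. The projection $x_z\otimes x_z$ is a fixed continuous function of this operator, so it is local. The vector $x_z$ lies in the range of $I-H_2$ and is therefore supported in $Q(z,R)$. This proves (i), and (ii) follows from \eqref{eq:rank}.

If $|z-z'|\le1$, then both $Y_zx_z$ and $Y_{z'}x_{z'}$ are within $C\varepsilon r^{d/2}$ of $a$ in the norm $\|\cdot\|_1$. By \eqref{eq:D}, $\gamma=\ip{DY_{z'}x_{z'}}{DY_zx_z}\ge cr^d$. Now (iii) follows from
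\[
x_{z'}\otimes x_z=\gamma^{-1}(x_{z'}\otimes x_{z'})\,Y_{z'}^*D^2Y_z\,(x_z\otimes x_z).\qedhere
\]
\end{proof}

The constant $\vartheta$ will be fixed in Lemma \ref{lem:proj}, in terms of $d$ and $K$ only. We call a point of $\Omega$ \emph{deep} if its distance from $\partial\Omega$ exceeds a constant that is large enough for the construction at hand. Multiplying the operators in (iii) along a segment, we see that $x_{z'}\otimes x_z$ is local in $Q(z,|z-z'|+R+1)$ whenever $z$ is deep and $|z-z'|$ is bounded.

Polynomials approximate these operators only to a fixed accuracy. The next lemma reaches the accuracy $N^{-k}$ by a power iteration.

\begin{lemma}\label{lem:plane}
Let $R'\ge R$ be a constant and let $z$ be deep. There are a subdomain $\Omega_i$ disjoint from $Q(z,R')$ and unit vectors $\rho\in V_i$ and $x\perp V_i$ such that $\ip x{x_z}\ge0.98$ and $\spn(x,\rho)$ is available. Both $\Omega_i$ and the support of $x$ lie within a bounded distance of $z$.
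\end{lemma}
\begin{proof}
Take $z'$ with $|z-z'|=R'+2R$. By \eqref{eq:split} with $u=v=x_{z'}$, some subdomain $\Omega_i$ within distance $1$ of $Q(z',R)$ has $\|P_ix_{z'}\|\ge c$. Write $P=P_i$. We approximate $x_{z'}\otimes x_z$ by a polynomial and use \eqref{eq:words}. This gives a word $g$ with $\|g-I\|\le1/3$ and $\|Pg^*x_z\|\ge c$. The operator $X_0=(I-P)gPg^{-1}P$ is admissible. Since $Px_z=0$ and $\|g^{-1}-I\|\le1/2$,
\[
\|X_0^*x_z\|=\|P(g^{-1})^*Pg^*x_z\|\ge\tfrac12\|Pg^*x_z\|\ge c .
\]
We multiply $X_0$ on the left by a polynomial close to $x_z\otimes x_z/\|X_0^*x_z\|$. By Lemma \ref{lem:shear} we obtain an admissible $X$ within $1/100$ of $x_z\otimes\rho_0$, where $\rho_0$ is a unit vector. After rescaling,
\[
X=x\otimes\rho+X',\qquad\|X'\|\le1/99,
\]
where $(x,\rho)$ is the leading singular pair and $\ip x{x_z}\ge0.98$. Since $X=(I-P)XP$, we have $\rho\in V_i$ and $x\perp V_i$, and both $X'$ and its adjoint vanish on $\Pi=\spn(x,\rho)$.

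The self-adjoint operator $h=(I+X)(I+X^*)$ is realizable near $z$. On $\Pi$ it has the matrix $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, with eigenvalues $\gamma^{\pm1}$, where $\gamma=(3+\sqrt5)/2$, and orthonormal eigenvectors $v_\pm$. On $\Pi^\perp$ its spectrum lies in $[1/2,2]$. Therefore
\[
h^n\bigl(I+\beta\gamma^{-2n}X\bigr)h^{-n}
=I+\beta\ip{v_+}x\ip\rho{v_-}\,v_+\otimes v_-+O\bigl(|\beta|(2/\gamma)^n\bigr).
\]
The number $\ip{v_+}x\ip\rho{v_-}$ is a non-zero absolute constant. Some $n=O(\log N)$ gives the required accuracy, and all partial products are then moderate. Hence $\Pi$ is available.
\end{proof}

We apply Lemma \ref{lem:plane} with $R'=R$ and denote the result by $\Omega_{i(z)}$, $\xi_z$, $\rho_z$ and $\Pi_z=\spn(\xi_z,\rho_z)$. We now fix the constants of Section \ref{sec:b}. We take $s\ge2R$ so large that $Q(z,s/2)$ contains $\Omega_{i(z)}$ and the support of $\xi_z$, and then $R_0$ so large that all points of $\cZ$ are deep. The planes $\Pi_z$, $z\in\cZ$, are mutually orthogonal. The next lemma connects them.

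\begin{lemma}\label{lem:link}
If $z,z'\in\cZ$ are neighbours, then $\spn(\rho_z,\rho_{z'})$ is available.
\end{lemma}
\begin{proof}
Let $(x,\rho)$ be given by Lemma \ref{lem:plane} at $z$ with $R'=3s$. Then $\rho$ is orthogonal to $\Pi_z$ and $\Pi_{z'}$. Let $F$ be a polynomial in $Q(z,3s)$ within $1/10$ of $x_{z'}\otimes x_z$, and put $y=Fx$. Then $\ip y{\xi_{z'}}\ge1/2$, and $I+\beta\,y\otimes\rho$ is realizable by Lemma \ref{lem:shear}. If $\Theta$ is the half-turn of $\Pi_{z'}$, then
\[
(I+\beta\,y\otimes\rho)\,\Theta\,(I-\beta\,y\otimes\rho)\,\Theta=I+\beta\,(y-\Theta y)\otimes\rho .
\]
The vector $y-\Theta y$ lies in $\Pi_{z'}$ and has norm at least $1$. A rotation of $\Pi_{z'}$ takes it to a multiple of $\rho_{z'}$. Hence $\spn(\rho_{z'},\rho)$ is available, and in the same way so is $\spn(\rho_z,\rho)$. A quarter-turn of the first plane takes the second to $\spn(\rho_z,\rho_{z'})$.
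\end{proof}

The vectors $\xi_z$ also give access to approximate hat functions. Let $\zeta\in r\mathbb{Z}^d$ be within distance $2\mu$ of $\Omega^\circ$, and let $z\in\cZ$ be a nearest vertex. We apply to $\xi_z$ a polynomial close to $Y_\zeta(x_\zeta\otimes x_z)/\ip{x_z}{\xi_z}$. By Lemma \ref{lem:rank} and \eqref{eq:words} we obtain a function, supported in $Q(\zeta,2r)$, of the form
\begin{equation}\label{eq:hats}
\tilde a_\zeta=\sum_lb_{\zeta,l}\,g_{\zeta,l}\,\xi_z,\qquad\|\tilde a_\zeta-a_\zeta\|_1\le2\vartheta r^{d/2}.
\end{equation}

We can now construct the projections. A \emph{stage} is a product of commuting operators, each realizable near a different point of $\cZ$. These operators fall into boundedly many groups within which the words act on disjoint regions, so a stage has depth $\lesssim1$.

\begin{lemma}\label{lem:proj}
Let $\cC$ be a cluster with a spanning tree of depth $t$, let $U\neq\emptyset$ lie inside $\cC$, and let $\varphi\in H^1_0(U)$. There are a function $\psi$, supported within distance $\mu$ of $U$, a vertex $z_*\in\cC$ and an orthogonal operator $W$ such that
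\[
\|\varphi-\psi\|_1\le C\|\varphi\|,\qquad\psi=\|\psi\|\,W\rho_{z_*},
\]
and $W$ is realizable with work $\#\cC$ and depth $t$. For pairwise disjoint clusters, the operators $W$ act on mutually orthogonal subspaces, each containing its own $\rho_{z_*}$ and $\psi$, and they can be realized simultaneously.
\end{lemma}
\begin{proof}
We may assume that $\|\varphi\|=1$.

\emph{1. The function $\psi$.} Let $S$ and $B$ be $S_J$ and $B_J$ for the set of all subdomains. By \eqref{eq:split}, $\ip{B^{-1}y}y$ is comparable to $\|y\|_1^2$, and by \eqref{eq:sweep} so is $\ip{(I-S)^{-1}y}y$. For $G=S^k$ the spectral theorem therefore gives
\[
\|Gy\|_1\le C\|y\|_1,\qquad\|Gy\|\le Ck^{-1/2}\|y\|_1,\qquad\|(I-G)y\|_1\le Ck^{1/2}\|y\| .
\]
For $y$ supported within distance $\mu$ of $U$, put $\mathcal Iy=\sum_\zeta\bar y_\zeta\tilde a_\zeta$, where $\bar y_\zeta$ is the mean of $y$ over $Q(\zeta,r)$. The functions $a_\zeta$ form a partition of unity, so Poincar\'e's inequality and \eqref{eq:hats} give
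\[
\|y-\mathcal Iy\|_1\le Cr\|y\|+C\vartheta\|y\|_0 .
\]
None of these constants depends on $\vartheta$, $r$ or $k$. We fix $\vartheta$, hence $r$, and then $k$ in such a way that $\|(I-\mathcal I)Gy\|_1\le\frac12\|y\|_1$. Define
\begin{equation}\label{eq:rec}
y_0=0,\qquad y_{n+1}=Gy_n+u_n,\qquad u_n=\mathcal IG(\varphi-y_n).
\end{equation}
Then $\varphi-y_{n+1}=(I-\mathcal I)G(\varphi-y_n)+(I-G)\varphi$, and so $\|\varphi-y_n\|_1\le2^{-n}L+C$. We take $\psi=y_n$ with $n=\lceil\log_2L\rceil$. Each step enlarges the support by a bounded distance. If the constant in $\mu$ is large enough, all these functions are supported within distance $\mu$ of $U$. We may thus delete from $G$ all subdomains that are not contained in the $2\mu$-neighbourhood of $U$. It is then a word with bounded depth and at most $C\#\cC$ letters.

\emph{2. The shear $I+\beta\,\psi\otimes\rho$.} Choose a lattice point $z_*$ at distance between $4\mu$ and $5\mu$ from $U$. It belongs to $\cC$. Put $\rho=\rho_{z_*}$ and $\Sigma(y)=I+y\otimes\rho$ for $y\perp\rho$. It holds that
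\begin{equation}\label{eq:rules}
\Sigma(y)\Sigma(y')=\Sigma(y+y'),\qquad g\,\Sigma(y)\,g^{-1}=\Sigma(gy)\quad\text{if }g^*\rho=\rho .
\end{equation}
We realize $\Sigma(y)$ with work $\#\cC$ and depth $t$ for four kinds of vectors in turn. All coefficients are moderate, and $z$ runs over the vertices within distance $2\mu$ of $U$.

First, let $y=\sum c_z\rho_z$. Root the spanning tree at a leaf. Starting from the deepest vertices, use Lemma \ref{lem:link} to rotate the coefficient of each vertex into its parent. This takes $y$ to a multiple of the vector at the root. The image of $\rho$ is orthogonal to that vector. The same procedure on the tree without its root takes this image to the vector at the neighbour of the root, up to sign. Thus $\Sigma(y)$ is conjugate to one shear from Lemma \ref{lem:link}, by at most $2\#\cC$ rotations arranged in at most $Ct$ stages.

Second, let $y=\sum c_z\xi_z$. We conjugate the previous case by one stage of quarter-turns of the planes $\Pi_z$.

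Third, let $y=\beta u_n$. By \eqref{eq:hats}, $y$ is a sum of boundedly many vectors $\sum c_zg_z\xi_z$, in each of which the points $z$ are so far apart that $\sum c_zg_z\xi_z=(\prod g_z)\sum c_z\xi_z$. For a large constant in $\mu$, the words $g_z$ act within distance $2\mu$ of $U$, away from $\rho$. Hence \eqref{eq:rules} applies.

Finally, let $y=\beta\psi$. By \eqref{eq:rec} and \eqref{eq:rules},
\[
\Sigma(\beta y_{n+1})=G\,\Sigma(\beta y_n)\,G^{-1}\,\Sigma(\beta u_n).
\]
This expresses $\Sigma(\beta\psi)$ through $O(\log N)$ words $G^{\pm1}$ and as many shears of the third kind. By \eqref{eq:rules}, each partial product of these factors has the form $G^{-l}\Sigma(y')$ with $l=O(\log N)$ and $\|y'\|$ moderate. It and its inverse thus have moderate norms.

\emph{3. The operator $W$.} If $\|\psi\|\le1/N$, then $\|\psi\|_1\le C$, and we replace $\psi$ by $0$ and take $W=I$. Otherwise let $W$ be the quarter-turn of $\spn(\rho,\psi)$ that takes $\rho$ to $\psi/\|\psi\|$. It is a product of three factors, each of the form $\Sigma(\pm\psi/\|\psi\|)$ or its adjoint.

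Every factor used above acts within the span of the planes $\Pi_z$, $z\in\cC$, and of the functions supported within distance $2\mu$ of $U$. It is the identity on the orthogonal complement. These spaces are mutually orthogonal for disjoint clusters. The stages and the sweeps of different clusters can therefore be merged.
\end{proof}

We are now in a position to complete the proof.

\begin{proof}[Proof of Theorem \ref{thm} {\rm(c)}]
For each collection $\cF_\nu$ of Lemma \ref{lem:frame}, apply Lemma \ref{lem:proj} to the functions $\varphi_{\nu,\cC}$, and let $W_\nu$ be the product of the resulting operators. It is orthogonal. Since the clusters are disjoint, it is realizable with work $N$ and depth $L$. The subdomains $\Omega_{i(z_*)}$ of different clusters are disjoint, so
\[
E_\nu=W_\nu\Bigl(I-\sum_{\cC\in\cF_\nu}P_{i(z_*(\cC))}\Bigr)W_\nu^{-1}
\]
is an orthogonal projection whose kernel contains every $\psi_{\nu,\cC}$. Its middle factor is one round with $\omega=1$. To these operators we add one round with $\omega=1$ for each colour of subdomains.

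Decompose $e\in V$ as in Lemma \ref{lem:frame}, replace each $\varphi_{\nu,\cC}$ by $\psi_{\nu,\cC}$, and put the differences into $v_0$. Within one collection these differences have disjoint supports, so we still have $\|v_0\|_1\lesssim\|e\|$. By (A2) we can split $v_0$ among the colours. Thus $e$ is a sum of $\lesssim1$ functions of norm $\lesssim\|e\|$, one in the kernel of each of our projections. By Lemma \ref{lem:xu}, a product of $\lesssim1$ of these projections has norm at most $1/4$.

We replace each $W_\nu$ by a word within $1/N$ of it, and $W_\nu^{-1}$ by the inverse word. The product changes by $\lesssim1/N$, so its norm is at most $1/2$ for large $N$. All partial products have moderate norms. Finally we write each letter as $O(\log N)$ relaxations with parameters in $[0,\ob]$. The resulting schedule has work $\lesssim N$ and depth $\lesssim L$.
\end{proof}

\end{document}
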